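# Constrained interpolation of any fixed order: exact feasibility tests in polynomially many arithmetic operations

Claude

*Autonomous unpublished manuscript*

The duality theory of Borwein and Lewis applies to best interpolation by a function with nonnegative $k$th derivative once the divided differences of the data are known to lie in the interior of the moment cone of the B-splines. For $k\le2$ this cone is an orthant, while for $k\ge3$ it has no local description. We show that, for each fixed $k$ and for rational data at distinct knots, feasibility and the constraint qualification can be decided exactly by a number of arithmetic operations and comparisons polynomial in the length of the input. The same holds for two-sided bounds on the $k$th derivative, and hence for the decision version of Favard's problem. These problems therefore reduce in polynomial time to PosSLP. No polynomial bound on their bit complexity is claimed. The proof splits an extremal interpolant into well-conditioned pieces. Each piece is computed by a method for sharp minima of sums of low-dimensional semi-algebraic convex functions, whose cost is polynomial in $\log\log(1/\varepsilon)$.

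*AMS Subject Classifications:* Primary 90C25, 41A29; Secondary 41A15, 65K05, 68Q25.

*Key words:* Convex programming, constraint qualification, constrained interpolation, moment cone, B-splines, semismoothness, arithmetic complexity.

## Introduction

Given knots $t_1<\dots<t_{n+k}$ in a compact interval, values $b_1,\dots,b_{n+k}$ and $1\le p\le\infty$, the constrained interpolation problem is

$$
\begin{array}{lll}
(\mathrm{CI}_k)&\inf&\|f^{(k)}\|_p\\
&\text{subject to}&f(t_l)=b_l,\quad l=1,\dots,n+k,\\
&&f^{(k)}\ge0,\quad f\in L^k_p,
\end{array}
$$

where $L_p^k$ is the Sobolev space on that interval. Borwein and Lewis (1992b) treat it as a partially finite convex program. Their duality theorem needs the constraint qualification

(CQ) *some feasible $f$ has $f^{(k)}>0$ almost everywhere.*

For $k\le2$ they reduce (CQ) to the positivity of divided differences (the case $k=2$ is their Lemma 7.17). For power and trigonometric moments they give Hankel and Toeplitz criteria. Each of these is an exact test using polynomially many arithmetic operations. They point out that their argument for $(\mathrm{CI}_k)$ fails when $k\ge3$. Our purpose is to supply a test for every $k$.

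**Definition.** For $k\ge2$, a continuous function on $\mathbb R$ is *$k$-convex* if its $k$th distributional derivative is a nonnegative measure. An *operation* is an exact addition, subtraction, multiplication, division or comparison of rational numbers.

PosSLP is the problem of deciding whether the integer computed by a given division-free straight-line program is positive. A problem decidable in polynomially many operations lies in $\mathrm P^{\mathrm{PosSLP}}$ (Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen, 2009).

**Main Theorem.** *Fix $k\ge2$. Given rational knots $t_1<\dots<t_{n+k}$, rational values $b_l$, and rationals $\alpha<\beta$, each of the following can be decided exactly by a number of operations polynomial in the length of the input:*

(i) *whether the data have a $k$-convex interpolant;*

(ii) *whether $(\mathrm{CI}_k)$ is consistent;*

(iii) *whether* (CQ) *holds;*

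(iv) *whether some interpolant $f\in L^k_\infty$ satisfies $\alpha\le f^{(k)}\le\beta$ almost everywhere.*

*In particular, all four problems lie in $\mathrm P^{\mathrm{PosSLP}}$.*

No nondegeneracy is assumed, and the bound involves no condition number of the data. With $\alpha=0$, part (iv) decides whether the value of $(\mathrm{CI}_k)$ for $p=\infty$ is at most $\beta$. With $\alpha=-\beta$ it does the same for the problem of Favard (1940).

Kopotun and Shadrin (2003) characterize (i) by the infinitely many inequalities dual to the moment cone. Eliáš and Matoušek (2013) ask for a characterization of the data that have an interpolant with positive $k$th derivative. The closest work to ours is that of Cibulka, Matoušek and Paták (2015). For $k=3$ they show that (i) is not a local property, and that integer data can be infeasible by a doubly exponentially small amount. The best exact algorithm they record goes through semidefinite feasibility (Porkolab and Khachiyan, 1997) and is exponential.

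Semidefinite feasibility is PosSLP-hard (Tarasov and Vyalyi, 2008) and has recently been placed in the counting hierarchy (Meiburg, 2026), but we know of no polynomial bound on the number of operations it requires. Cibulka, Matoušek and Paták ask whether (i) might also be PosSLP-hard. The Main Theorem shows that it can be no harder. Our intermediate numbers may have exponentially many digits, so their question about subexponential bit complexity remains open.

Section 1 restates the four questions as moment problems. In Section 2 we recall the principal solutions of these problems and split them into irreducible pieces. Section 3 shows that an irreducible piece can be badly conditioned only with respect to a bounded number of its constraints. Section 4, which does not involve splines, gives a fast method for sharp minima of sums of low-dimensional semi-algebraic convex functions. In Section 5 we absorb the bad constraints into individual terms of such a sum and reassemble the pieces by dynamic programming. Section 6 converts approximation into exact decision by a separation bound, as Tiwari (1992) and Etessami, Stewart and Yannakakis (2012) did for other problems.

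## 1. The moment problem

Throughout, $k\ge2$ is fixed, and $C$ denotes constants depending only on $k$. After an affine change of variable the knots are integers in $[1,T-1]$, where $\log T$ is polynomial in the length of the input. Norms of functions are taken over $[0,T]$. We write $Q=[-1,1]^n$ and $\mathbf 1=(1,\dots,1)$.

The B-splines
$$M_l(x)=k[t_l,\dots,t_{l+k}](\cdot-x)_+^{k-1},\qquad l=1,\dots,n,$$
are continuous, are positive exactly on $(t_l,t_{l+k})$, and have integral one. Since the knots are integers, $M_l\le1$. We use the standard recurrence and differentiation formulas and the following facts (de Boor, 1976 and 1978; Schumaker, 1981).

**(B1)** If $f^{(k)}$ is a measure, then $k![t_l,\dots,t_{l+k}]f=\int M_lf^{(k)}$.

**(B2)** For $l_1<\dots<l_m$ and $x_1<\dots<x_m$, the determinant $\det(M_{l_s}(x_r))$ is nonnegative. It is positive exactly when $t_{l_r}<x_r<t_{l_r+k}$ for every $r$. For $k\ge3$ this remains true with double points, the second row at such a point consisting of first derivatives.

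**(B3)** $\sum|\lambda_l|\le C\|\sum\lambda_lM_l\|_1$. For B-splines of order $k$ on any knots, normalized to sum to one, the coefficients of a spline $S$ are bounded by $C\|S\|_\infty$.

Put $d_l=k![t_l,\dots,t_{l+k}]b$ and $(Ag)_l=\int M_lg$, and define
$$G=\{g\in L^\infty[0,T]\mid 0\le g\le1\},\qquad Z=AG,\qquad K_0=\bigcup_{e>0}eZ .$$
Let $K$ be the image under $A$ of the nonnegative measures on $[0,T]$.

**Lemma 1.1.** *The cone $K$ is closed, and $\operatorname{int}K\subset K_0\subset K$. The set $Z$ is compact, convex and symmetric about $\frac12\mathbf1$, and contains $\frac12\mathbf 1+C^{-1}Q$. Questions* (i)–(iv) *are equivalent, respectively, to*
$$d\in K,\qquad d\in K_0,\qquad d\in\operatorname{int}K,\qquad (d-\alpha\mathbf1)/(\beta-\alpha)\in Z .$$

**Proof.** The cone $K$ is generated by the vectors $(M_l(x))_l$ with $t_2\le x\le t_{n+k-1}$. These form a compact subset of $\mathbb R^n_+\setminus\{0\}$, so $K$ is closed. The cone $K_0$ is convex and dense in $K$, so it contains $\operatorname{int}K$. The set $G$ is weak* compact, and the support function of $Z-\frac12\mathbf1$ is $\frac12\|\sum\lambda_lM_l\|_1$. The claims about $Z$ follow, using (B3).

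By (B1), $g$ is the $k$th derivative of an interpolant exactly when $Ag=d$. This gives (i) and (iv). For measurable $E$, the map $A$ takes the almost everywhere positive functions in $L^p(E)$ onto the relative interior of $A(L^p(E)_+)$ (Borwein and Lewis, 1992a, Proposition 2.10 and Examples 3.11). That relative interior lies in the dense convex subset $A(L^\infty(E)_+)$. Taking $E=\{g>0\}$ gives (ii), and taking $E=[0,T]$ gives (iii). $\square$

No test that examines subsets of bounded size can work for $k\ge3$. Cibulka, Matoušek and Paták (2015) prove this for $k=3$, note that their proof extends to odd $k$, and leave the even case open.

**Proposition 1.2.** *For $k\ge3$ and $m\ge1$ there are data at $2m+k+1$ knots that have no $k$-convex interpolant, although every proper subset has one.*

**Proof.** Let $n=2m+1$ and choose $x_r\in(t_{2r+1},t_{2r+2})$ for $r=1,\dots,m$. By (B2), all maximal minors of the $2m\times n$ matrix of values and derivatives of the $M_l$ at these points are positive. The splines with double zeros at all the $x_r$ are therefore the multiples of a single spline $D$, whose coefficients strictly alternate in sign. Again by (B2), we may take $D\ge0$. The jump of $M_l^{(k-1)}$ at each of its knots $t_s$ has sign $(-1)^{s-l}$, so $D^{(k-1)}$ jumps at every knot.

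Let $d_l=\sum_rM_l(x_r)$. The spline $D$ shows that $d$ lies on the boundary of $K$. Deleting a knot leaves a spline space that does not contain $D$. No nonzero nonnegative spline in that space vanishes at all the $x_r$, so the reduced data lie in the interior of their moment cone. Now move $d$ slightly outside $K$. $\square$

## 2. Principal solutions

Lemmas 2.2 and 2.3 are versions of classical results on perfect splines and optimal recovery (Karlin, 1973; Gaffney and Powell, 1976; Micchelli, Rivlin and Winograd, 1976; Micchelli, 1977). We prove them in the quantitative form that we need.

A *window* is a set $W=\{i,\dots,j\}\subset\{1,\dots,n\}$. Its knots are $t_i,\dots,t_{j+k}$ and its support is $(t_i,t_{j+k})$. We write $A_W$, $d_W$ and $Z_W$ for the restrictions of $A$, $d$ and $Z$ to the coordinates in $W$.

**Definition 2.1.** Let $\Omega_W$ be the set of $z=(z_i,\dots,z_j)$ with $z_i<\dots<z_j$ and $t_l<z_l<t_{l+k}$ for each $l$. We say that $z$ has *margin* $h$ if $t_l+h\le z_l\le t_{l+k}-h$ for each $l$. Put $\chi_i=0$ for odd $i$ and $\chi_i=1$ for even $i$. For $z\in\operatorname{cl}\Omega_W$ define the $\{0,1\}$-valued function
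$$g_z=\chi_i+\sum_{l=i}^j(-1)^{l+1}1_{(z_l,T]} .$$
If $z\in\Omega_W$ and $A_Wg_z=d_W$, we call $g_z$ a *principal solution* on $W$.

**Lemma 2.2.** *If $d+\eta Q\subset Z$ with $\eta>0$, then every window has a principal solution, and its jumps have margin $\eta$.*

**Proof.** We first show that $A_Wg_z$ is a boundary point of $Z_W$ whenever $z$ is a boundary point of $\Omega_W$. For such $z$ there is a window $V\subset W$ whose support contains fewer than $|V|$ jumps of $g_z$. Indeed, take $V=W$ if $z_l=z_{l+1}$, take $V=\{l,\dots,j\}$ if $z_l=t_l$, and take $V=\{i,\dots,l\}$ if $z_l=t_{l+k}$.

Choose $V=\{a,\dots,a+m\}$ minimal with this property. Applying minimality to the initial and final segments of $V$, we find that its support contains exactly $m$ jumps $x_1<\dots<x_m$, and that $t_{a+s}<x_s<t_{a+s-1+k}$. Let $D(x)$ be the determinant of $M_a,\dots,M_{a+m}$ at $x_1,\dots,x_m,x$. By (B2), $D$ is a nonzero spline whose sign alternates weakly at the $x_s$. For one choice of sign we therefore have $\pm D\,(g-g_z)\ge0$ for all $g\in G$. This gives a supporting hyperplane at $A_Wg_z$.

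On $\Omega_W$ the map $z\mapsto A_Wg_z$ has nonsingular Jacobian, by (B2). Its image is thus a nonempty open subset of $\operatorname{int}Z_W$. By what we have just proved it is also relatively closed, so it equals $\operatorname{int}Z_W$. This proves existence.

Finally, replacing $z_s$ by $\min\{z_s,t_l\}$ for $s\le l$ produces a boundary point of $\Omega_W$ and changes $g_z$ only on $[t_l,z_l]$. Each moment changes by at most $z_l-t_l$, so $z_l-t_l\ge\eta$. The other inequality is symmetric. $\square$

Fix $W$ and $z\in\Omega_W$. Define
$$\sigma(\xi)=(-1)^{j+\#\{\text{knots of }W\text{ greater than }\xi\}},\qquad J_W(g)=\int_0^T\sigma f_g ,$$
where $f_g^{(k)}=g$ and $f_g$ vanishes at the first $k$ knots of $W$. Taylor's formula gives $J_W(g)=\int\psi_Wg$. Here $\psi_W$ is a piecewise polynomial of degree $k$ that vanishes to order $k$ at $0$ and $T$. Its $k$th derivative is $(-1)^k\sigma$ plus point masses of size at most $T^C$ at knots of $W$.

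For $r\in\mathbb R^W$, let $S_r$ be the spline of degree $k-1$, with simple knots $z_i,\dots,z_j$, that vanishes at $t_i,\dots,t_{i+k-1}$ and satisfies $A_WS_r^{(k)}=r$. By (B2) it exists, is unique, and depends linearly on $r$.

**Lemma 2.3.** *Let $g\in G$, $u=f_g-f_{g_z}$ and $r=A_W(g-g_z)$. Then*
$$\|u\|_1\le J_W(g)-J_W(g_z)+2T\|S_r\|_\infty ,\tag{2.1}$$
$$\|g-g_z\|_1\le Cn\|u\|_1^{1/(k+1)} .\tag{2.2}$$

**Proof.** The function $v=u-S_r$ vanishes at all knots of $W$. We claim that $\sigma v\ge0$, which gives (2.1).

Let $m=|W|$, and let $\xi$ be a point other than a knot of $W$. Let $\tilde M_0,\dots,\tilde M_m$ be the B-splines on the knots of $W$ together with $\xi$. Their determinant at $z_i,\dots,z_j,x$ is
$$D(x)=\sum_s(-1)^{m+s}\Delta_s\tilde M_s(x),\qquad \Delta_s\ge0 .$$
The span of the $\tilde M_s$ contains $M_i,\dots,M_j$, so $D\ne0$ by (B2). Since $D$ vanishes at every $z_l$, it is not in the span of $M_i,\dots,M_j$. Hence $\Delta_s>0$ for some $\tilde M_s$ that has $\xi$ as a knot.

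By (B1), $\int\tilde M_sv^{(k)}$ vanishes unless $\xi$ is a knot of $\tilde M_s$. In that case it equals $k!\,v(\xi)/\prod(\xi-t)$, the product being over the other knots of $\tilde M_s$. Exactly $m-s$ knots lie to the right of the support of $\tilde M_s$, so $(-1)^j\int Dv^{(k)}$ is a positive multiple of $\sigma(\xi)v(\xi)$.

On the other hand, $\int Dv^{(k)}=\int D\,(g-g_z)$, since $D(z_l)=0$. Both $D(x)$ and $(-1)^j(g-g_z)(x)$ have weakly the sign $(-1)^{\#\{l\mid z_l>x\}}$. This proves the claim.

For (2.2), let $I$ be an interval on which $g_z$ is constant. There $u^{(k)}$ has one sign and modulus at most one. Integrating by parts against a cutoff that is supported in $I$ and equals one at distance at least $\varrho$ from its ends gives
$$\int_I|u^{(k)}|\le2\varrho+C\varrho^{-k}\int_I|u| .$$
Sum over the at most $n+1$ intervals and take $\varrho=\|u\|_1^{1/(k+1)}$. $\square$

Applying (2.1) to two principal solutions in both orders shows that they coincide. We write $g_W$ for the principal solution on $W$. For the empty window $\{i,\dots,i-1\}$ we put $g_W=\chi_i$.

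### *Irreducible pieces*

**Definition 2.4.** A point $z\in\Omega_{\{i,\dots,j\}}$ is *irreducible* if $z_l>t_{l+1}$ and $z_{l+1}<t_{l+k}$ whenever $i\le l<j$.

**Lemma 2.5.** *Let $g_W=g_z$. Then $W$ is the union of consecutive windows $W^-$, $V=\{i',\dots,j'\}$ and $W^+$, where $W^\pm$ may be empty but $V$ is not, such that $z_V=(z_{i'},\dots,z_{j'})$ is irreducible and*
$$g_W=g_{W^-}+g_{z_V}+g_{W^+}-\chi_{i'}-\chi_{j'+1}.\tag{2.3}$$

**Proof.** Let $j'$ be the least $l<j$ in $W$ with $z_l\le t_{l+1}$, or $j$ if there is none. Let $i'$ be the greatest $l$ with $i<l\le j'$ and $z_l\ge t_{l+k-1}$, or $i$ if there is none. Then $z_V$ is irreducible.

The B-splines of $W^-$ vanish to the right of $z_{i'}$, so $(z_i,\dots,z_{i'-1})$ defines a principal solution on $W^-$. Those of $W^+$ vanish to the left of $z_{j'}$, so $(z_{j'+1},\dots,z_j)$ defines one on $W^+$. Uniqueness gives (2.3). $\square$

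## 3. Conditioning

The margin $\eta\le\frac14$ will eventually be doubly exponentially small, so we distinguish two kinds of bound. In this section and in Section 5, $\kappa$ denotes numbers of the form $T^{q(n)}$, and $\Lambda$ denotes numbers of the form $(T/\eta)^{q(n,\lceil\log T\rceil)}$. Here $q$ is a polynomial depending only on $k$, which may change from one occurrence to the next.

The first estimate allows the points $z_l$ to be arbitrarily close to one another.

**Lemma 3.1.** *Let $z\in\Omega_W$ have margin $h\in(0,1]$. Every spline $S$ of degree $k-1$ with simple knots $z$ satisfies*
$$\|S\|_\infty\le(T/h)^{Cn}\max\{|S(t)|\mid t\text{ a knot of }W\}.$$

**Proof.** Relabel so that $W=\{1,\dots,m\}$. Put $z_l=0$ for $l\le0$ and $z_l=T$ for $l>m$. For $1\le s\le k$, let $B^s_l$, $1\le l\le m+s$, be the B-spline of order $s$ with knots $z_{l-s},\dots,z_l$, normalized so that $\sum_lB_l^s=1$. Let $\Delta_s(x)$ be the collocation determinant of these functions at increasing points $x_1,\dots,x_{m+s}$. The differentiation formula gives
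$$\Big(\sum_{l'>l}B^{s+1}_{l'}\Big)'=\frac{s\,B^s_l}{z_l-z_{l-s}} .\tag{3.1}$$
Replacing columns by these tail sums and subtracting consecutive rows, we obtain
$$\Delta_{s+1}(x)=\prod_{l=1}^{m+s}\frac{s}{z_l-z_{l-s}}\int_{x_l<y_l<x_{l+1}}\Delta_s(y)\,dy .$$
Also, $\Delta_1(y)$ is the indicator of the condition $z_{l-1}<y_l<z_l$ for all $l$, up to a null set. Hence
$$\Delta_k(t)\ge \operatorname{vol}(\mathcal P)\Big/\prod_{s=1}^{k-1}\prod_{l=1}^{m+s}(z_l-z_{l-s}).$$
Here $\mathcal P$ is the polytope of arrays $(x^s_l)$, $1\le s\le k-1$, that satisfy
$$x^s_l\le x^{s-1}_l\le x^s_{l+1}\tag{3.2}$$
for $1\le s\le k$, with $x^0=z$ and $x^k=t$.

The array $X^s_l=\max\{z_{l-s},t_l+h/2\}$ lies in $\mathcal P$ and satisfies the inequalities with $s=k$ with slack $h/2$. Consider also the box of arrays
$$Y^s_l=\frac{z_{l-s}+\dots+z_l}{s+1}+\epsilon^s_l(z_l-z_{l-s}),\qquad|\epsilon^s_l|\le\frac1{2k^2}.$$
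Deleting an extreme term from $z_{l-s},\dots,z_l$ moves their mean by at least $(z_l-z_{l-s})/(s(s+1))$. Thus each $Y$ satisfies (3.2) for $s\le k-1$, and its entries lie in $[0,T]$.

It follows that $(1-\theta)X+\theta Y\in\mathcal P$ for $\theta=h/(2T)$, and therefore
$$\Delta_k(t)\ge\big(h/(2k^2T)\big)^{(k-1)(m+k)} .$$
The collocation matrix is nonnegative with row sums one, so its minors have modulus at most one. Cramer's rule now bounds the coefficients of $S$, and hence $S$. $\square$

If $|W|\le k+1$, we call every index of $W$ *outer*. Otherwise the first and last indices are outer and the rest are *inner*.

**Lemma 3.2.** *If $z\in\Omega_W$ has margin $\eta$, then $\|S_r\|_\infty\le\Lambda\sum_l|r_l|$. If $z$ is also irreducible, then*
$$\|S_r\|_\infty\le\kappa\sum_{l\text{ inner}}|r_l|+\Lambda\sum_{l\text{ outer}}|r_l| .\tag{3.3}$$

**Proof.** Solving the divided difference equations successively gives $|S_r(t)|\le T^{Cn}\sum|r_l|$ at the knots of $W$. The first assertion follows from Lemma 3.1.

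By linearity, it remains to treat $S=S_r$ when $z$ is irreducible, $j-i\ge k+1$ and $r_i=r_j=0$. Irreducibility makes all the distances in the definition of margin at least one, except possibly
$$h_1=t_{i+k}-z_i\quad\text{and}\quad h_2=z_j-t_j .$$

Suppose $h_1<1$, and write $t=t_{i+k}$. Let $P$ be the first polynomial piece of $S$. It agrees with $S$ at $t_i,\dots,t_{i+k-1}$, so $\|P\|_\infty\le T^C\|S\|_\infty$. Since $r_i=0$, it also agrees with $S$ at $t$. Write
$$S-P=\sum_{s\ge0}a_sB_s ,$$
where $B_s$ is the normalized B-spline of order $k$ whose support begins at $z_{i+s}$. By (B3), $|a_s|\le T^C\|S\|_\infty$.

Let $M$ be the B-spline of order $k-1$ and integral one with knots $z_{i+1},\dots,z_{i+k}$. Irreducibility gives $z_{i+k}>t+1$. By (3.1) and the recurrence formula,
$$\sum_{s\ge1}B_s(t)=\int_{z_i}^tM,\qquad B_0(t)\ge\frac{z_{i+k}-t}{k-1}M(t).$$
The function $M(x)/(z_{i+k}-x)^{k-2}$ is nondecreasing for $x<z_{i+k}$. This is clear for $k=2$. For $k\ge3$ it holds because $M^{1/(k-2)}$ is concave on its support (Curry and Schoenberg, 1966). Thus $M\le2^{k-2}M(t)$ on $[z_i,t]$, and
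$$\sum_{s\ge1}B_s(t)\le Ch_1B_0(t).$$
Since $(S-P)(t)=0$ and $B_0(t)>0$, we conclude that $|a_0|\le T^Ch_1\|S\|_\infty$.

Subtracting $a_0B_0$ from $S$ removes the knot $z_i$ and does not change the jump at $z_j$. Symmetrically, if $h_2<1$, the knot $z_j$ can be removed by a change of norm at most $T^Ch_2\|S\|_\infty$.

Put $H_0=1$ and $H_{s+1}=(H_s/T)^{C'n}$, with $C'$ a large constant. For some $s\in\{0,1,2\}$ the interval $[H_{s+1},H_s)$ contains neither $h_1$ nor $h_2$. Remove $z_i$ if $h_1<H_{s+1}$, and remove $z_j$ if $h_2<H_{s+1}$. The resulting spline $\tilde S$ satisfies
$$\|S-\tilde S\|_\infty\le T^CH_{s+1}\|S\|_\infty ,$$
and its knots have margin $H_s$ in the correspondingly shortened window. Lemma 3.1 gives
$$\|\tilde S\|_\infty\le(T/H_s)^{Cn}\Big(T^{Cn}\sum|r_l|+\|S-\tilde S\|_\infty\Big).$$
For $C'$ large enough, the terms involving $S-\tilde S$ contribute at most $\frac12\|S\|_\infty$ to the resulting bound for $\|S\|_\infty$. Since $H_2^{-1}=T^{O(n^2)}$, we obtain $\|S\|_\infty\le\kappa\sum|r_l|$. $\square$

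## 4. Sharp minima of semi-algebraic sums

Locally Lipschitz semi-algebraic functions are semismooth (Bolte, Daniilidis and Lewis, 2009). Sharpness and semismoothness together allow a bundle step to converge superlinearly near a minimizer (Charisopoulos and Davis, 2024). For our purpose the neighbourhood in which this happens may be far too small. We shall show that, for sums of low-dimensional functions, a bundle step is effective at all but a few scales. The counting is in the spirit of Vavasis and Ye (1996).

In this section $|\cdot|$ is the Euclidean norm, $\mathcal F$ is a fixed semi-algebraic family of convex 1-Lipschitz functions on $\mathbb R^D$, and $C$ depends only on $\mathcal F$. For a convex function $\phi$, put
$$\omega_{\phi,x}(r)=\frac1r\max_{|u|\le r}\{\phi(x+2u)-2\phi(x+u)+\phi(x)\}.$$

**Lemma 4.1.** *For $\phi\in\mathcal F$, $x\in\mathbb R^D$ and $0<\theta\le\frac12$, the set $\{\log r\mid\omega_{\phi,x}(r)\ge\theta\}$ is a union of at most $C$ intervals, each of length at most $C\log(1/\theta)$.*

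**Proof.** The sets $E=\{r>0\mid\omega_{\phi,x}(r)\ge\theta\}$ form a semi-algebraic family, so they have a bounded number of components. Let $\Gamma(\theta)\ge1$ be the supremum of $r_2/r_1$ over all $\phi$, all $x$ and all $[r_1,r_2]\subset E$. We show that it is finite.

For $|u|\le1$, the quotient $q_u(r)=(\phi(x+ru)-\phi(x))/r$ lies in $[-1,1]$, is nondecreasing in $r$, and is 1-Lipschitz in $u$. Moreover,
$$\omega_{\phi,x}(r)=2\max_{|u|\le1}\{q_u(2r)-q_u(r)\}.$$
Fix a finite $\theta/8$-net of the unit ball. For each $r\in E$, some $u$ in the net has $q_u(2r)-q_u(r)\ge\theta/4$. A given $u$ can do this for at most $8/\theta$ of the radii $r_1,2r_1,4r_1,\dots$. Hence $\Gamma(\theta)<\infty$.

The function $\Gamma$ is now finite, nonincreasing and semi-algebraic. It therefore grows at most polynomially as $\theta\downarrow0$, and $\Gamma(\theta)\le\theta^{-C}$ on $(0,\frac12]$. $\square$

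**Definition 4.2.** A *$\delta$-oracle* for a convex function $\Phi$ returns, for each $x$ with $|x|\le1/\delta$, an affine function $a_x$ such that $a_x(x)\ge\Phi(x)-\delta$ and $a_x(y)\le\Phi(y)+\delta$ whenever $|y|\le1/\delta$.

**Theorem 4.3.** *Let $\Phi(x)=\sum_{l=1}^N\phi_l(U_lx)$ on $\mathbb R^\nu$, where $\phi_l\in\mathcal F$ and the $U_l$ are linear maps of norm at most one. Suppose that $\gamma\ge2$, $|\bar x|\le\gamma$ and*
$$\Phi(x)\ge\Phi(\bar x)+|x-\bar x|/\gamma\quad\text{for all }x .$$
*Given $N$, $\nu$, $\gamma$ and $0<\varepsilon\le\frac14$, a point within $\varepsilon$ of $\bar x$ can be computed by a number of operations and $\delta$-oracle calls polynomial in $N$, $\nu$, $\log\gamma$ and $\log\log(1/\varepsilon)$. It suffices that $\delta\le\varepsilon2^{-q}$, where $q$ is a fixed polynomial in $N$, $\nu$ and $\log\gamma$.*

**Proof.** We use three procedures. Every point occurring in them has norm at most exponential in a polynomial in $N$, $\nu$ and $\log\gamma$. We take $q$ large enough for the oracle to cover these points and for the bounds on $\delta$ used below.

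*Local minimization.* Given $x$ and $\varepsilon\le R\le\gamma$, we can find a point $x'$ with
$$\Phi(x')\le\min_{|y-x|\le R}\Phi(y)+R/(8\gamma).$$
To do so, minimize the $N$-Lipschitz function $u\mapsto(\Phi(x+Ru)-\Phi(x))/R$ over the unit ball. The ellipsoid method does this in time polynomial in $\nu$, $\log N$ and $\log\gamma$, given approximate function values (Grötschel, Lovász and Schrijver, 1988, Theorem 4.3.13). It needs these values to polynomially many binary digits, which we obtain from the oracle by bisection. If $|x-\bar x|\le R$, sharpness gives $|x'-\bar x|\le R/2$.

*Testing a radius.* Given $y$ and $R$, compute $y'$ by local minimization. Accept if the oracle's estimate of $\Phi(y)-\Phi(y')$ is at most $R/(2\gamma)$. The error in this estimate is at most $R/(8\gamma)$. If $|y-\bar x|>R$, then moving a distance $R$ towards $\bar x$ decreases $\Phi$ by at least $R/\gamma$, so the test rejects. If $|y-\bar x|\le R/(4N\gamma)$, it accepts.

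*The bundle step.* Suppose $|x-\bar x|\le\rho$, where $\rho\ge\varepsilon$, and put $R=8N\gamma\rho$. For $s=1,\dots,\nu$, choose $e_s$ of maximum norm one and orthogonal to $w_1,\dots,w_{s-1}$. Let $a_s^\pm$ be the oracle's answers at $x\pm Re_s$, and let $w_s$ be the gradient of $a_s^+-a_s^-$. Then $|w_s|\le4N$. Also,
$$a_s^\pm(x\pm Re_s)-a_s^\pm(x)\ge\frac{R|e_s|-\rho}\gamma-N\rho-2\delta\ge\frac{R|e_s|}{2\gamma},$$
so $\langle w_s,e_s\rangle\ge|e_s|/\gamma$. Thus $w_s$ is at distance at least $1/\gamma$ from the span of its predecessors. The matrix with rows $w_s$ has determinant at least $\gamma^{-\nu}$ in modulus, and its inverse has norm at most $\nu(4N\gamma)^\nu$.

Let $y$ solve the $\nu$ linear equations $a_s^+(y)=a_s^-(y)$. Each query point $x'$ lies within $r=9N\nu\gamma\rho$ of $\bar x$. Since $a_{x'}(\bar x)=2a_{x'}(x')-a_{x'}(2x'-\bar x)$, we have
$$-\delta\le\Phi(\bar x)-a_{x'}(\bar x)\le r\,\omega_{\Phi,\bar x}(r)+3\delta .$$
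Consequently
$$|y-\bar x|\le\gamma_1\Big(\rho\sum_l\omega_{\phi_l,U_l\bar x}(r)+\delta\Big),\tag{4.1}$$
where $\gamma_1\ge1$ and $\log\gamma_1$ is polynomial in $N$, $\nu$ and $\log\gamma$.

*The algorithm.* We maintain $x$ and $\rho$ with $|x-\bar x|\le\rho$. We start from $(0,\gamma)$ and stop when $\rho\le\varepsilon$. Let $J$ be the least integer with $2^{-2^J}\gamma\le\varepsilon$. In each round, compute $y$ by the bundle step and test it with the radii
$$R_j=\max\{\varepsilon,2^{-2^j}\rho\},\qquad j=1,\dots,J .$$
If some test accepts, take the largest such $j$, replace $(x,\rho)$ by $(y,R_j)$, and say that the round has type $j$. Otherwise halve $\rho$ by local minimization, and say that the round has type $0$.

Consider a round of type $j$ that is not the last. Then $j<J$, the round decreases $\log_2\rho$ by $2^j$, and the test with radius $R_{j+1}$ rejected. We may assume $\gamma_1\delta\le\varepsilon/(8N\gamma)$. Then (4.1) shows that, for some $l$,
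$$\omega_{\phi_l,U_l\bar x}(9N\nu\gamma\rho)\ge2^{-2^{j+1}}/(8N^2\gamma\gamma_1).$$
By Lemma 4.1, this confines $\log_2\rho$ to at most $CN$ intervals, each of length at most $C(2^j+\log(N\gamma\gamma_1))$. These intervals depend on $j$ but not on the round. Hence there are at most $CN\log(N\gamma\gamma_1)$ rounds of each of the $J+1$ types. $\square$

## 5. Computing the principal solution

We shall evaluate low-dimensional functions by the following result.

**Theorem 5.1** (Renegar, 1992). *Fix a first-order formula over the reals, with parameters and free variables. Given values of the parameters and $0<\delta\le\frac14$ such that some solution has norm at most $1/\delta$, a point within $\delta$ of a solution can be computed in $O(1+\log\log(1/\delta))$ operations.*

We first compute an irreducible piece from approximate moments.

**Proposition 5.2.** *Let $z\in\Omega_W$ be irreducible with margin $\eta$. Given $W$, $\eta$, $0<\delta\le\frac14$ and $\hat d$ with $\|\hat d-A_Wg_z\|_\infty\le\delta$, we can compute $n+1$ step functions in $G$, each with at most $C|W|$ jumps, one of which satisfies*
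$$\|g-g_z\|_1\le\Lambda\delta^{1/(k+1)} .$$
*The number of operations is polynomial in $n$, $\log T$ and $\log\log(1/(\delta\eta))$.*

**Proof.** We divide $[0,T]$ into cells. If $|W|\le k+1$, there is a single cell. Otherwise we cut at the points $t_l+\vartheta$ for $i+k\le l\le j-1$, where $\vartheta$ is one of
$$\frac1{n+2},\ \dots,\ \frac{n+1}{n+2}.$$
We run the procedure for each $\vartheta$. Put $\varrho=1/(4n+8)$. For at least one $\vartheta$, every cut is at distance at least $2\varrho$ from every $z_l$, and we analyse that choice.

Each cell meets the supports of at most $k+1$ B-splines of $W$, and so contains at most $k+1$ of the $z_l$. The support of a B-spline with an outer index lies in a single cell.

For a cell $I$, let $w_I(g)$ be the vector with coordinates
$$w_{I,0}(g)=\int_I\psi_Wg,\qquad w_{I,l}(g)=\int_IM_lg\quad(l\in W,\ M_l\not\equiv0\text{ on }I).$$
Put $w=(w_I)_I$, $Y_I=w_I(G)$, $\bar y=w(g_z)$ and $\bar d=A_Wg_z$.

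*An estimate for the cell moments.* With $u$ and $r$ as in Lemma 2.3, we claim that
$$\|w(g)-\bar y\|_1\le\kappa\,(\|u\|_1+\|S_r\|_\infty)\qquad(g\in G).\tag{5.1}$$
Within $2\varrho$ of a cut, $u^{(k)}$ has one sign. Testing against a bump function shows that the integral of $|u^{(k)}|$ within $\varrho$ of the cut is at most $C\varrho^{-k}\|u\|_1$.

We may therefore replace the indicator of $I$ by a smooth function $\zeta$ that agrees with it outside these neighbourhoods and has derivatives up to order $k$ bounded by $C\varrho^{-k}$. Let $\varphi$ be $\psi_W$ or one of the $M_l$. The product $\zeta\varphi$ vanishes to order $k$ at $0$ and $T$. Its $k$th derivative is a function bounded by $\kappa$ plus point masses bounded by $\kappa$ at knots of $W$, where $u=S_r$. Integrating $\int\zeta\varphi u^{(k)}$ by parts gives (5.1).

*A sharp penalty function.* Fix $\kappa_0$ and $\Lambda_0$ for which Lemma 3.2 and (5.1) hold, and put $\kappa_1=3T\kappa_0$. Define
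$$h_I(y_I)=\min_{v\in Y_I}\Big\{\|y_I-v\|_1+\Lambda_0\sum_l|v_l-\bar d_l|\Big\},$$
where the sum is over the outer indices whose B-splines are supported in $I$. Then define
$$\Phi(y)=\sum_Iy_{I,0}+\kappa_1\sum_{l\text{ inner}}\Big|\sum_Iy_{I,l}-\bar d_l\Big|+(\kappa_1+2)\sum_Ih_I(y_I).$$
The function $h_I$ is convex and 1-Lipschitz for $\|\cdot\|_1$, however large $\Lambda_0$ is. Also $\Phi(\bar y)=J_W(g_z)$.

Given $y$, choose $g\in G$ such that $w_I(g)$ attains the minimum defining $h_I(y_I)$ for every $I$. Put $a=\|y-w(g)\|_1$. By (3.3), (2.1) and (5.1),
$$
\begin{aligned}
\Phi(y)-\Phi(\bar y)&\ge J_W(g)-J_W(g_z)+\kappa_1\sum_{\text{inner}}|r_l|+(\kappa_1+2)\Lambda_0\sum_{\text{outer}}|r_l|+a\\
&\ge J_W(g)-J_W(g_z)+3T\|S_r\|_\infty+a\\
&\ge\|u\|_1+\|S_r\|_\infty+a\ \ge\ \|y-\bar y\|_1/\kappa_0 .
\end{aligned}
$$

The support function of $Y_I$ is the integral of the positive part of a piecewise polynomial with a bounded degree and a bounded number of pieces. It is therefore a maximum over unions of boundedly many intervals, and is semi-algebraic jointly in its argument, the breakpoints and the coefficients.

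Hence all the terms of $\Phi$ come from one semi-algebraic family depending only on $k$, in which $\Lambda_0$ and the $\bar d_l$ are parameters. After division by $C\kappa_1$, the function $\Phi$ satisfies the hypotheses of Theorem 4.3, with $N,\nu\le Cn$ and $\gamma=\kappa$. In particular, $\gamma$ is independent of $\eta$.

*Computation.* Replacing $\bar d$ by $\hat d$ changes $\Phi$ uniformly by at most $\Lambda\delta$. A value and a subgradient of each modified term are defined by a fixed formula, so Theorem 5.1 approximates them to the accuracy required. This provides a $\Lambda\delta$-oracle for the rescaled $\Phi$. Theorem 4.3 then gives $y$ within $\varepsilon=\Lambda\delta$ of $\bar y$, with a larger $\Lambda$. If this $\varepsilon$ exceeds $\frac14$, the proposition is trivial on enlarging $\Lambda$.

On each cell there is a $\{0,1\}$-valued function with at most $k+1$ jumps whose moments are within $\varepsilon$ of $y_I$, namely $g_z$. Use Theorem 5.1 to approximate the jumps of some such function within $\varepsilon$. Sort the approximations and clip them to the cell. The resulting $g\in G$ satisfies $\|w(g)-\bar y\|_1\le\Lambda\delta$. By (2.1) and Lemma 3.2 we have $\|u\|_1\le\Lambda\delta$, and (2.2) completes the proof. $\square$

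We shall also run this procedure on inputs that do not satisfy its hypotheses. If it exceeds its bound on the number of operations, attempts to divide by zero, or fails to produce step functions of the stated form, it returns the zero function.

### *Assembling the pieces*

**Theorem 5.3.** *Given $d$ and $0<\varepsilon,\eta\le\frac14$, a step function $g\in G$ can be computed in a number of operations polynomial in $n$, $\log T$ and $\log\log(1/(\varepsilon\eta))$, such that*
$$d+\eta Q\subset Z\quad\Longrightarrow\quad\|g-g_{\{1,\dots,n\}}\|_1\le\varepsilon .$$

**Proof.** We compute a step function $\hat g_W\in G$ for every window, in order of increasing size. For empty windows we use the exact constants.

For each splitting $W=W^-\cup V\cup W^+$ with $V=\{i',\dots,j'\}$ nonempty, put
$$v=\hat g_{W^-}+\hat g_{W^+}-\chi_{i'}-\chi_{j'+1}.$$
Apply Proposition 5.2 to $V$, with $\hat d=d_V-A_Vv$ and $\delta=2\varepsilon_{|W|-1}$. The tolerances $\varepsilon_m$ are specified below. Add each output to $v$ and truncate the sum to $[0,1]$. Among these $O(n^3)$ candidates, let $\hat g_W$ minimize
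$$E_W(g)=J_W(g)+2T\Lambda_0\|A_Wg-d_W\|_1 ,$$
where $\Lambda_0$ is the constant in the first assertion of Lemma 3.2. By induction, $\hat g_W$ has at most $C|W|$ jumps. All the integrals can therefore be evaluated exactly in polynomially many operations.

Suppose now that $d+\eta Q\subset Z$. By Lemma 2.2, every $g_W$ exists and its jumps have margin $\eta$. Lemmas 2.3 and 3.2 give, for $g\in G$,
$$\Big(\frac{\|g-g_W\|_1}{Cn}\Big)^{k+1}\le E_W(g)-E_W(g_W)\le\Lambda\|g-g_W\|_1.\tag{5.2}$$

Let $|W|=m$, and assume that the $L^1$ error on every smaller window is at most $\varepsilon_{m-1}$. For the splitting of Lemma 2.5, equation (2.3) shows that the hypotheses of Proposition 5.2 hold. Some candidate is therefore within $\Lambda\varepsilon_{m-1}^{1/(k+1)}$ of $g_W$. By (5.2), the selected candidate satisfies
$$\|\hat g_W-g_W\|_1\le\Lambda_1\varepsilon_{m-1}^{1/(k+1)^2},$$
for a fixed $\Lambda_1\ge2$ of the same form as $\Lambda$. The induction closes with
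$$\varepsilon_m=\Lambda_1^2\,(\varepsilon/\Lambda_1^2)^{(k+1)^{2(n-m)}} .$$
These numbers are obtained by repeated powering. We have $\varepsilon_n=\varepsilon$ and
$$\log\log(1/\varepsilon_0)\le Cn+\log\log(\Lambda_1^2/\varepsilon),$$
which gives the stated bound on the number of operations. $\square$

## 6. The exact tests

Suppose the numerators and denominators of the $d_l$ have at most $L$ binary digits, where $L\ge\log_2T$. Let $\|\cdot\|_Z$ be the norm whose unit ball is $Z-\frac12\mathbf1$.

**Lemma 6.1.** *There is a number $H=2^{2^s}\ge2$, with $s\le C(n+\log L)$ determined by $n$ and $L$, such that each of*
$$\|d-\tfrac12\mathbf1\|_Z-1,\qquad\inf\{e>0\mid d\in eZ\},\qquad\min\{\tau\mid d+\tau\mathbf1\in K\}$$
*is zero, is infinite, or has modulus in $[1/H,H]$.*

**Proof.** The vectors $(\int_0^1x^sg)_{0\le s<k}$ form a fixed semi-algebraic set defined over $\mathbb Q$, both when $0\le g\le1$ and when $g$ is a nonnegative measure. Use these moments as variables on each rescaled knot interval.

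Each of the three numbers, when finite, is then an endpoint of a subset of $\mathbb R$ defined by an existential formula. The formula has $O(n)$ variables, and its polynomials have bounded degree and integer coefficients of $O(L)$ digits. Quantifier elimination gives an equivalent formula in univariate integer polynomials whose coefficients have $L2^{O(n)}$ digits (Basu, Pollack and Roy, 2006, Chapter 14). The endpoint is a root of a nonzero one of these polynomials. Cauchy's bound, applied to that polynomial and to its reversal, gives the result. $\square$

**Theorem 6.2.** *Given $d$ and $L$, membership of $d$ in each of $Z$, $K_0$, $K$ and $\operatorname{int}K$ can be decided in a number of operations polynomial in $n$, $\log T$ and $\log L$.*

**Proof.** Compute $H$ by repeated squaring, and put
$$d'=\tfrac12\mathbf1+\frac{d-\frac12\mathbf1}{1+1/(2H)} .$$
By Lemma 6.1, the norm $\|d'-\frac12\mathbf1\|_Z$ is at most $1-1/(4H)$ if $d\in Z$, and at least $1+1/(4H)$ otherwise. Lemma 1.1 gives $\|\cdot\|_Z\le C\|\cdot\|_\infty$. With $\eta=1/(4CH)$, we thus have $d'+\eta Q\subset Z$ in the first case. In the second case, every point of $Z$ is at distance at least $\eta$ from $d'$ in the maximum norm.

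Apply Theorem 5.3 to $d'$ with $\varepsilon=\eta/2$. Its output always lies in $G$, so
$$d\in Z\iff\|Ag-d'\|_\infty<\eta .$$

The remaining tests reduce to this one. Since $\mathbf1\in\operatorname{int}K$, Lemmas 1.1 and 6.1 give
$$
\begin{aligned}
d\in K_0&\iff d/(2H)\in Z,\\
d\in K&\iff d+\mathbf1/(2H)\in K_0,\\
d\in\operatorname{int}K&\iff d-\mathbf1/(2H)\in K_0 .
\end{aligned}
$$
Each reduction replaces $\log L$ by $O(n+\log L)$, and at most two are needed. $\square$

**Proof of the Main Theorem.** Rescaling the knots and forming the divided differences take polynomial time. They leave $\log T$ and $L$ polynomial in the length of the input. The result now follows from Lemma 1.1 and Theorem 6.2. $\square$

For the knots $1,\dots,n+k$, the number of operations is polynomial in $n$ and in the logarithm of the number of digits of the data. The argument needs $k$ to be fixed, because the constants in Lemma 4.1 and Theorem 5.1 depend on the dimension of the cell problems. It needs distinct knots in Lemma 3.2. We have not treated variable $k$, Hermite data, or the exact comparison of the value of $(\mathrm{CI}_k)$ with a rational number when $p<\infty$.
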